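\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Mms}{M_{\mathrm{ms}}}
\newcommand{\Mtr}{M_{\mathrm{tr}}}
\newcommand{\Msw}{M_{\mathrm{sw}}}
\newcommand{\Man}{M_{\mathrm{an}}}

\title{How Many Outcomes Can Merges and Splits Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Witzel gave a condition under which all iterations of the merge and split rules end in the same partition. We ask in how many different partitions they can end, assuming that the comparison relation leaves no move undecided. For $n$ players the maximum is
\[
B_n\exp\bigl(-\Theta(n^{\beta}(\ln n)^{-\beta-1/2})\bigr),\qquad \beta=\tfrac e2\ln 2=0.942\ldots,
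\]
where $B_n$ is the number of all partitions. It is attained by TU-games, but for infinitely many $n$ by no anonymous one. Adding transfers lowers the maximum to $B_n\exp(-(\frac12+o(1))\,n\ln\ln n/\ln n)$. With swaps it lies between $3^{-n-o(n)}B_n$ and $2^{-n+o(n)}B_n$.
\end{abstract}

\section{Introduction}

\subsection{Approach}

In the model of Apt and Witzel \cite{AW} coalitions merge or split whenever a given comparison relation prefers the result. Their main theorem gives a sufficient condition for the outcome to be independent of the order of the moves. We consider the opposite extreme: \emph{how many outcomes can there be?}

With ties the question is trivial. In an additive TU-game no move changes the total value, so all $B_n$ partitions are outcomes. We therefore assume that the relation is \emph{decisive}: of each move and its reverse, one is an improvement. This holds for the semi-linear relations of \cite{AW}, and so for almost all TU-games. Every outcome can then be reached from the partition into singletons. So the number of outcomes measures how much is left to the order of the moves alone.

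The conclusions of \cite{AW} suggest adding transfers and swaps to the model, and we ask the same question for these rules. The table lists our results. Here $M$ is the largest number of outcomes of a decisive relation on $n$ players, $\beta=\frac e2\ln2$, and $r\sim\ln n$ is defined by $re^r=n$.

\begin{center}
\begin{tabular}{lll}
rules & $\ln(B_n/M)$ & \\ \hline
merge, split & $\Theta\bigl(n^\beta(\ln n)^{-\beta-1/2}\bigr)$ & Theorem \ref{thm:ms}\\
also transfer & $\frac{n}{2r}\bigl(\ln(2\pi r)+o(1)\bigr)$ & Theorem \ref{thm:tr}\\
also swap & between $(\ln2-o(1))n$ and $(\ln3+o(1))n$ & Theorem \ref{thm:sw}
\end{tabular}
\end{center}

In each case the upper bound on $M$ holds for all decisive comparison relations, while the lower bound comes from a TU-game with the utilitarian order. For merges and splits we also determine the constant hidden in the $\Theta$ when the relation is anonymous. This shows that for infinitely many $n$ the maximum requires treating the players differently (Theorem \ref{thm:break}).

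\subsection{Related work}

For TU-games with the utilitarian order, Apt and Radzik \cite{AR} identified the outcomes of merges and splits with the $\mathbb D_{hp}$-stable partitions and gave a small game with more than one outcome. They also formulated the transfer rule and, under the name `exchange', the swap rule. We know of no earlier estimate of the maximum number of outcomes. Similar counting questions have been studied for stable matchings in the worst case \cite{KOW} and for pairwise stable networks on average \cite{HSP}.

The closest mathematical work concerns antichains of partitions under refinement. The outcomes of a decisive relation form such an antichain (see Section \ref{sec:ms}). Canfield \cite{Can} showed that the largest antichain exceeds the largest Stirling number by a factor of order $n^c(\ln n)^{-c-1/4}$, where $c=(1-\beta)/2$. So the constant $\beta$ already occurs in his work. However, the largest antichain has at least $B_n/n$ elements. This route therefore saves only a polynomial factor, whereas the true saving is $\exp(n^{\beta+o(1)})$.

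Our construction for merges and splits starts from the sets whose sizes lie in an interval $[a,2a-1]$. Such families are familiar from Kleitman's problem on disjoint unions \cite{Kle}. The construction for swaps uses an approximate form of the condition studied by F\"uredi \cite{Fur}.

The upper bounds adapt three known techniques: the entropy method of Radhakrishnan \cite{Rad}, which Luria \cite{Lur} applied to perfect matchings in hypergraphs with a fixed edge size; the graph container method of Kleitman and Winston \cite{KW}, developed further by Sapozhenko; and Lubell's chain argument \cite{Lub}. We prove the versions that we need.

\subsection{Plan of the paper}

Section \ref{sec:rules} fixes the definitions and Section \ref{sec:count} provides two counting lemmas. Merges and splits are treated in Section \ref{sec:ms}, and for anonymous relations in Section \ref{sec:an}. Sections \ref{sec:tr} and \ref{sec:sw} add transfers and swaps. Section \ref{sec:app} discusses specific classes of games and Section \ref{sec:conc} states what remains open.

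\section{Rules and their outcomes}
\label{sec:rules}

We use the terminology of \cite{AW}. A \emph{coalition} is a non-empty subset of $N=\{1,\dots,n\}$, a \emph{collection} is a family of disjoint coalitions, and a \emph{partition} is a collection with union $N$. We call the elements of a partition its \emph{blocks}.

A \emph{comparison relation} $\rhd$ is an irreflexive and transitive relation between collections with the same union, with two monotonicity properties. If $C\rhd D$, and $C',D'$ partition the same set of other players, then $C\cup C'\rhd D\cup C'$; if moreover $C'\rhd D'$, then $C\cup C'\rhd D\cup D'$. The relation is \emph{semi-linear} if it compares any two distinct collections with the same union.

A \emph{move} replaces some blocks of a partition in one of the following ways.
\begin{description}
\item[merge:] $\{T_1,\dots,T_k\}$ by $\{T_1\cup\dots\cup T_k\}$, where $k\ge2$.
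\item[split:] the reverse of a merge.
\item[transfer:] $\{A,B\}$ by $\{A\setminus U,\,B\cup U\}$, where $\emptyset\ne U\subsetneq A$.
\item[swap:] $\{A,B\}$ by $\{(A\setminus U)\cup U',\,(B\setminus U')\cup U\}$, where $U\subsetneq A$ and $U'\subsetneq B$ are not both empty.
\end{description}
A swap can turn $\{A,B\}$ into any other division of $A\cup B$ into two coalitions. Each \emph{rule} performs a move of its kind, provided that the new collection is preferred to the replaced one. By monotonicity the whole partition then improves, so every iteration terminates. An \emph{outcome} of a set of rules is a partition to which none of them applies.

\begin{definition}
A comparison relation is \emph{decisive} for a set of rules if it compares the two sides of every move of these kinds. We write $\Mms(n)$ for the largest number of outcomes of the merge and split rules under a relation that is decisive for them. In the same way we define $\Mtr(n)$, with the transfer rule added, and $\Msw(n)$, with all four rules.
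\end{definition}

The next observation shows that fixing the initial partition would not change these numbers.

\begin{note}
For each of the three sets of rules and each decisive relation, every outcome can be reached from the partition into singletons.
\end{note}
\begin{proof}
A block with at least two players is preferred to its singletons, since otherwise it would split. So it can be formed by one merge.
\end{proof}

Our examples are TU-games $v$ in which all coalitions have positive values. The \emph{utilitarian} order compares collections by the sum of their values, and the \emph{Nash} order by the product. The \emph{leximin} order of \cite{AW} sorts the values decreasingly and compares the sequences lexicographically, a sequence being better than its proper prefixes. In particular a larger maximum wins. All three induce comparison relations \cite{AW}.

\begin{note}\label{note:generic}
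For almost all $v$ the three induced relations are semi-linear. Hence every game can be changed into one with this property while preserving all strict inequalities between the sums, between the products, and between the maxima of the values of two collections.
\end{note}
\begin{proof}
A tie between two distinct collections forces a non-trivial polynomial equation on $v$, and there are finitely many pairs of collections. The strict inequalities survive every sufficiently small perturbation.
\end{proof}

\section{Counting partitions}
\label{sec:count}

From now on $n$ is large in all estimates, and
\[
re^r=n,\qquad h:=\lfloor r\rfloor,\qquad L:=\lceil20\ln n\rceil .
\]
So $r=\ln n-\ln\ln n+o(1)$. The asymptotic formula for the Bell numbers \cite{MW} gives
\begin{equation}\label{eq:bell}
\ln B_n=n(r-1)+e^r+O(\ln n).
\end{equation}
Note that $e^{n(r-1)}=(n/(er))^n$.

Call a coalition \emph{small} if it has at most $L$ players. Fix a parameter $x$ with $r\le x\le\ln n$, and define the \emph{weight} of a family $G$ of coalitions by
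\[
\mu(G):=\sum_{S\in G}(x/n)^{|S|}.
\]
If $d_j$ is the fraction of the coalitions of size $j$ that belong to $G$, then
\begin{equation}\label{eq:mu}
\mu(G)\le\sum_j d_j\frac{x^j}{j!}\le e^x\le n .
\end{equation}
The error terms below are uniform in $x$ and in the families involved.

\begin{lemma}\label{lem:entropy}
Let $G$ be a family of small coalitions. The number of partitions all of whose small blocks belong to $G$ is at most
\[
\Bigl(\frac n{ex}\Bigr)^n\exp\bigl(\mu(G)+O(\sqrt n\ln^3n)\bigr).
\]
\end{lemma}
\begin{proof}
Write the number of members of $G$ of size $s$ as $g_sn^s/s!$, and put $\eta:=n^{-1/2}$. Fix sizes $s_1,\dots,s_m$ with sum $n$. Let $(T_1,\dots,T_m)$ be uniformly distributed over the ordered partitions with these block sizes whose small blocks lie in $G$, assuming that there are any. The logarithm of their number is the entropy of $(T_1,\dots,T_m)$, which we bound by the chain rule.

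First reveal the blocks that are not small. One of size $s$ contributes at most $\ln(n^s/s!)$. Give each remaining index $i$ an independent uniform label $t_i\in[0,1]$, and reveal the small blocks in decreasing order of the labels. Let $W_i$ be the set of players still uncovered just before $T_i$ is revealed. Let $K_i$ be the number of members of $G$ of size $s_i$ contained in $W_i$. Averaging over the labels, $T_i$ contributes at most $\mathbb E\ln K_i$.

Fix the partition and $t_i=t$, and write $s=s_i$. Each other small block lies in $W_i$ independently with probability $t$. In a sequence of $s$ players from small blocks, call an entry a \emph{repeat} if it lies in $T_i$ or in the same block as an earlier entry. A sequence with $q$ repeats meets exactly $s-q$ blocks other than $T_i$, so it lies in $W_i$ with probability $t^{s-q}$. At most $g_sn^s$ sequences without repeats list a member of $G$. At most $\binom sq n^{s-q}L^{2q}$ sequences have $q$ repeats. Therefore the conditional expectation of $s!\,K_i$ is at most
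\[
(nt)^s(g_s+y),\qquad\text{where } 1+y=\Bigl(1+\frac{L^2}{nt}\Bigr)^s .
\]
By Bernoulli's inequality,
\[
g_s+y\le(g_s+\eta)(1+y/\eta)\le(g_s+\eta)(1+y)^{1/\eta}.
\]
Now apply Jensen's inequality and integrate over $t$. Since $\int_0^1\ln t\,dt=-1$ and $\int_0^1\ln(1+L^2/(nt))\,dt=O(\ln^3n/n)$, we get
\[
\mathbb E\ln K_i\le\ln\frac{(n/e)^s(g_s+\eta)}{s!}+O\Bigl(\frac{s\ln^3n}{\sqrt n}\Bigr).
\]

Put $w_s:=g_s+\eta$ for $s\le L$ and $w_s:=e^s$ for $s>L$. We have shown that the number of the ordered partitions under consideration is at most
\[
\Bigl(\frac n{ex}\Bigr)^n e^{O(\sqrt n\ln^3n)}\prod_{i=1}^m\frac{w_{s_i}x^{s_i}}{s_i!}.
\]
Divide by $m!$ and sum over all $m$ and $s_1,\dots,s_m$. The last factor sums to at most $\exp(\sum_sw_sx^s/s!)$, and
\[
\sum_s\frac{w_sx^s}{s!}\le\mu(G)+\eta e^x+\sum_{s>L}\Bigl(\frac{e^2x}{s}\Bigr)^s\le\mu(G)+\sqrt n+1 .\qedhere
\]
\end{proof}

The rules also forbid certain \emph{pairs} of blocks. To exploit this, consider a graph $\Gamma$ whose vertices are some of the small coalitions. Call a set $G$ of vertices \emph{sparse} if, for each $A\in G$, the neighbours of $A$ in $G$ have total weight at most $\sqrt n$.

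Suppose that $G$ is sparse and $(A,B)$ is a uniformly random pair of disjoint coalitions of sizes $j\le L$ and $i\le L$, respectively. Given $A$, there are $\binom{n-j}i\ge n^i/(2\,i!)$ choices of $B$. Hence
\begin{equation}\label{eq:sparse}
\Pr[\text{$A$ and $B$ are adjacent members of $G$}]\le\frac{2\sqrt n}{x^i/i!}.
\end{equation}

\begin{lemma}\label{lem:container}
Suppose that every sparse set has weight at most $\mu^*$. Then the number of partitions whose small blocks form an independent set of vertices of $\Gamma$ is at most
\[
\Bigl(\frac n{ex}\Bigr)^n\exp\bigl(\mu^*+O(\sqrt n\ln^3n)\bigr).
\]
\end{lemma}
\begin{proof}
Take an independent set $I$, and let $V$ initially consist of all vertices. As long as some $A\in I$ has neighbours in $V$ of total weight more than $\sqrt n$, record $A$ and delete its neighbours from $V$. No member of $I$ is deleted, and by \eqref{eq:mu} at most $\sqrt n$ coalitions are recorded.

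At the end, let $G$ consist of the members of $V$ whose neighbours in $V$ have total weight at most $\sqrt n$. Then $G$ is sparse, contains $I$, and is determined by the recorded coalitions. So at most $(n+1)^{L\sqrt n}=e^{O(\sqrt n\ln^2n)}$ families $G$ arise. Apply Lemma \ref{lem:entropy} to each of them.
\end{proof}

\section{Merges and splits}
\label{sec:ms}

We first remove the comparison relation from the problem. Let $F$ be a family of coalitions that contains all singletons. Call a partition \emph{$F$-closed} if all its blocks belong to $F$, but no union of two or more blocks does.

\begin{lemma}\label{lem:family}
For every $n$, the number $\Mms(n)$ is the maximum over $F$ of the number of $F$-closed partitions. It is attained by a TU-game with a semi-linear relation, for each of the utilitarian, Nash and leximin orders.
\end{lemma}
\begin{proof}
Given a decisive relation, let $F$ consist of the coalitions $T$ such that $\{T\}$ is preferred to every other partition of $T$. A coalition outside $F$ can be split, and two or more blocks whose union is in $F$ can be merged. So every outcome is $F$-closed.

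Conversely, given $F$, put
\begin{equation}\label{eq:game}
v(S):=2^{|S|^2}\text{ for }S\in F,\qquad v(S):=3/2\text{ for the other coalitions}.
\end{equation}
Suppose that $T\in F$ is split into parts of sizes $t_1,\dots,t_k$. The sum, product and maximum of their values are at most $\prod_i2^{t_i^2}$, which is less than $v(T)$. A merge in an $F$-closed partition replaces values that are at least $2$ by the single value $3/2$. So every $F$-closed partition is an outcome for all three orders, and it remains one after the perturbation of Note \ref{note:generic}.
\end{proof}

In particular, no outcome properly refines another one. This is the antichain property mentioned in the introduction.

Put $\lambda_j:=r^j/j!$ for $j\ge0$. These numbers increase up to $j=h$ and decrease afterwards. By Stirling's formula, for fixed $\alpha>0$ and $j=\alpha r+O(1)$,
\begin{equation}\label{eq:psi}
\lambda_j=\Theta\bigl(e^{\psi(\alpha)r}/\sqrt r\bigr),\qquad\psi(\alpha):=\alpha(1-\ln\alpha).
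\end{equation}
The exponent $\beta$ arises from the identity $\psi(e/4)=\psi(e/2)=\beta$, which balances a block size against its double. Define
\[
\Lambda:=\frac{e^{\beta r}}{\sqrt r}\sim\frac{n^\beta}{(\ln n)^{\beta+1/2}},\qquad
X(a):=\sum_{j<a}\lambda_j,\qquad Y(a):=\sum_{j\ge2a}\lambda_j .
\]
For $a=er/4+O(1)$ the terms of both sums decay geometrically, so that $X(a)\sim\lambda_{a-1}/(1-e/4)$ and $Y(a)\sim\lambda_{2a}/(1-2/e)$. For such $a$ we thus have
\begin{equation}\label{eq:tails}
X(a),Y(a)=\Theta(\Lambda),\qquad X(a+1)\sim\frac4eX(a),\qquad Y(a+1)\sim\frac4{e^2}Y(a).
\end{equation}

The next lemma supplies many $F$-closed partitions. The set $R$ will be empty until Section \ref{sec:an}.

\begin{lemma}\label{lem:lower}
Let $a=er/4+O(1)$, and let $R$ be a set of $k=ue^r$ players, where $0\le u\le1$. Let $F$ consist of the singletons and the coalitions $S$ with $a\le|S\setminus R|<2a$. Then the number of $F$-closed partitions is at least
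\[
B_n\exp\bigl(-e^{(1-e/4)u}X(a)-e^{(1-e/2)u}Y(a)-o(\Lambda)\bigr).
\]
\end{lemma}
\begin{proof}
Put $J:=\{a,\dots,2a-1\}$ and $\nu_j:=e^u(r-u)^j/j!$. Then $\sum_{j\ge0}\nu_j=e^r$ and $\sum_jj\nu_j=(r-u)e^r=n-k$. Outside $J$ the numbers $\nu_j$ decay geometrically, and $\nu_j/\lambda_j\sim e^{(1-\alpha)u}$ for $j=\alpha r+O(1)$. Consequently $\sum_{j\notin J}j\nu_j=\Theta(r\Lambda)$ and
\[
\tau:=\sum_{j\notin J}\nu_j=e^{(1-e/4)u}X(a)+e^{(1-e/2)u}Y(a)+o(\Lambda).
\]

Start with $m_j:=\lfloor\nu_j\rfloor$ for $j\in J$. The integer $n-k-\sum_jjm_j$ is $\Theta(r\Lambda)$. It exceeds $h^2$, so it is a non-negative integer combination of $h$ and $h+1$. By increasing $m_h$ and $m_{h+1}$ by $O(\Lambda)$ we can therefore arrange that $\sum_jjm_j=n-k$. Then $m:=\sum_jm_j=e^r+O(\Lambda)$.

Divide $N\setminus R$ into $m_j$ blocks of size $j$, for $j\in J$, and add each player of $R$ to an arbitrary block. The resulting partitions are $F$-closed, and their number is
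\[
\frac{(n-k)!\;m^k}{\prod_j(j!)^{m_j}m_j!}
=\frac{(n-k)!}{(r-u)^{n-k}}\cdot m^ke^{-um}\cdot\prod_{j\in J}\frac{\nu_j^{m_j}}{m_j!}.
\]
The logarithm of the first factor is at least $(n-k)(r-1)$. Writing $m=(1+\delta)e^r$, that of the second is
\[
k\bigl(r+\ln(1+\delta)-1-\delta\bigr)=k(r-1)-O(\Lambda^2e^{-r}).
\]
For the third, Stirling's formula and $\ln z\le z-1$ give
\[
\ln\frac{\nu_j^{m_j}}{m_j!}\ge\nu_j-\frac{(m_j-\nu_j)^2}{\nu_j}-O(\ln n).
\]
The middle term is $O(\Lambda^2\sqrt r\,e^{-r})=o(\Lambda)$ for $j\in\{h,h+1\}$, and at most $1$ for the other $j\in J$. So the logarithm of the whole product is at least $n(r-1)+e^r-\tau-o(\Lambda)$. The claim follows from \eqref{eq:bell}.
\end{proof}

\begin{theorem}\label{thm:ms}
With $\beta=\frac e2\ln2$,
\[
\Mms(n)=B_n\exp\bigl(-\Theta(n^\beta(\ln n)^{-\beta-1/2})\bigr).
\]
\end{theorem}
\begin{proof}
Let $a:=\lfloor er/4\rfloor$. Lemmas \ref{lem:family} and \ref{lem:lower}, with $R=\emptyset$, give $\Mms(n)\ge B_ne^{-O(\Lambda)}$.

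For the upper bound take any $F$ and put $x:=r$. Let the vertices of $\Gamma$ be the small members of $F$. Join two of them if they are disjoint and their union belongs to $F$. The small blocks of an $F$-closed partition form an independent set.

Let $G$ be sparse, with densities $d_j$ as in \eqref{eq:mu}, and suppose that $d_a\ge3/4$ and $d_{2a}\ge3/4$. Take a random pair of disjoint coalitions $A,B$ of size $a$. With probability at least $1/4$ all of $A$, $B$ and $A\cup B$ belong to $G$, and then $A$ and $B$ are adjacent. This contradicts \eqref{eq:sparse}, because $\sqrt n=o(\lambda_a)$. Hence every sparse set satisfies
\[
\mu(G)\le e^r-\tfrac14\min(\lambda_a,\lambda_{2a})=e^r-\Omega(\Lambda).
\]
By Lemma \ref{lem:container} and \eqref{eq:bell}, at most $B_ne^{-\Omega(\Lambda)}$ partitions are $F$-closed.
\end{proof}

The theorem also holds if a merge may join only two coalitions and a split may produce only two. Restricting the rules destroys no outcome. For the upper bound, let $F$ consist of the coalitions preferred to all their divisions into two parts, and use the same graph.

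\section{Anonymous relations}
\label{sec:an}

Call a comparison relation \emph{anonymous} if it is invariant under all permutations of the players. Examples come from the anonymous TU-games of \cite{AW}, in which $v(S)$ depends only on $|S|$. Let $\Man(n)$ be the largest number of outcomes of the merge and split rules under an anonymous relation that is decisive for them.

\begin{lemma}\label{lem:an}
$\ln(B_n/\Man(n))=\min_a\bigl(X(a)+Y(a)\bigr)+o(\Lambda)$.
\end{lemma}
\begin{proof}
As $X$ increases and $Y$ decreases with $a$, \eqref{eq:tails} shows that the minimum is attained at some $a=er/4+O(1)$. Take $F$ from Lemma \ref{lem:lower} with this $a$ and $R=\emptyset$. The game \eqref{eq:game} is anonymous. Its utilitarian relation is decisive, since a coalition in $F$ is better than all its splits and any other coalition is worse than all its splits. This gives the lower bound on $\Man(n)$.

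For the upper bound take a decisive anonymous relation. Membership in the family $F$ from the proof of Lemma \ref{lem:family} then depends only on size. Given an outcome, let $K$ be the set of sizes up to $L$ that occur in it at least twice. If $i,j\in K$, possibly with $i=j$, then coalitions of size $i+j$ are not in $F$, so $i+j\notin K$. In other words, $K$ is sum-free.

Let $G$ consist of all coalitions with size in $K$, together with the at most $L$ other small blocks of the outcome. Only $e^{O(\ln^3n)}$ such families arise, and for $x=r$ we have $\mu(G)\le e^r-\sum_{j\notin K}\lambda_j+L$. By Lemma \ref{lem:entropy} and \eqref{eq:bell} it suffices to prove that every sum-free $K$ satisfies
\[
\sum_{j\notin K}\lambda_j\ge\min_a\bigl(X(a)+Y(a)\bigr)-o(\Lambda).
\]

\noindent\emph{Case 1.} $K$ misses an integer in $[0.7r,1.3r]$.

Both $\psi(0.7)$ and $\psi(1.3)$ exceed $0.949>\beta$. So by \eqref{eq:psi} this one term is of larger order than $\Lambda$.

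\medskip
\noindent\emph{Case 2.} $K$ contains all integers in $[0.7r,1.3r]$.

Every positive integer up to $h/2$ is then a difference of two members of $K$, and so is not in $K$. Let $l_1<\dots<l_q$ be the members of $K$ up to $h$, and put $a:=h-q+1$. Then $h/2<l_i\le a+i-1$.

The set $K$ misses exactly $a$ integers in $[0,h]$, and these contribute at least $X(a)$. It also misses the numbers
\[
l_1+l_1<l_1+l_2<l_2+l_2<l_2+l_3<\dots<l_q+l_q .
\]
They exceed $h$ and are at most $2a,2a+1,\dots,2h$, respectively. So they contribute at least $Y(a)-\sum_{j>2h}\lambda_j$. The subtracted sum is $o(\Lambda)$, since $\psi(2)<\beta$.
\end{proof}

So among anonymous relations it is asymptotically best to let coalitions grow up to a fixed capacity. One can sometimes do better by exempting some players from the capacity.

\begin{theorem}\label{thm:break}
There is a constant $c>0$ such that, for infinitely many $n$,
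\[
\Mms(n)\ge e^{c\Lambda}\Man(n).
\]
\end{theorem}
\begin{proof}
For a fixed integer $a$, the ratio $X(a)/Y(a)$ decreases continuously from $\infty$ to $0$ as a function of the real variable $r$. Take the $r$ at which it equals $1$. By \eqref{eq:tails} and monotonicity in $a$, we have $a=er/4+O(1)$ there. Rounding $re^r$ to an integer $n$ changes $r$ by $O(1/n)$. Letting $a$ grow, we obtain infinitely many $n$ along which $X(a)\sim Y(a)$.

For these $n$ and each fixed integer $i$, \eqref{eq:tails} gives
\[
X(a+i)+Y(a+i)\sim\bigl((4/e)^i+(4/e^2)^i\bigr)X(a).
\]
The coefficient exceeds $2.01$ for $i=\pm1$. Moreover, each of $X(a+2)$ and $Y(a-2)$ alone exceeds $2.1X(a)$, which by monotonicity covers all $|i|\ge2$. So by Lemma \ref{lem:an},
\[
\ln(B_n/\Man(n))=(2+o(1))X(a).
\]
Now apply Lemma \ref{lem:lower} with $|R|=\lfloor e^r/6\rfloor$. Since
\[
e^{(1-e/4)/6}+e^{(1-e/2)/6}=1.9967\ldots,
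\]
we get $\ln(B_n/\Mms(n))\le1.997X(a)$ for all large $n$ in our sequence. Finally, $X(a)=\Theta(\Lambda)$.
\end{proof}

\section{Transfers}
\label{sec:tr}

Transfers can be prevented by giving a high value to coalitions of one size only. We show that no decisive relation does substantially better.

\begin{theorem}\label{thm:tr}
\[
\Mtr(n)=B_n\exp\Bigl(-\frac n{2r}\bigl(\ln(2\pi r)+o(1)\bigr)\Bigr).
\]
The lower bound is achieved by TU-games with semi-linear relations, for each of the three orders.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix a coalition $D$ with $1\le|D|\le h$ and $n-|D|=mh$ for an integer $m$. Give the value $2$ to $D$ and to the $h$-element subsets of $N\setminus D$, and the value $1/n$ to all other coalitions.

Consider a partition into $D$ and $m$ blocks of size $h$. Every coalition created by a merge, split or transfer is a proper subset or a proper superset of one of its blocks, and so has value $1/n$. The move thus lowers the sum, the product and the maximum of the values involved. By Note \ref{note:generic} we obtain a semi-linear relation with at least
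\[
\frac{(mh)!}{(h!)^m\,m!}=\frac{(mh)!}{r^{mh}}\cdot\frac{\lambda_h^m}{m!}
\ge\exp\Bigl(n(r-1)+m\ln\frac{e\lambda_h}m-O(\ln^2n)\Bigr)
\]
outcomes. Now use $m=(1+O(1/r))e^r$, $\lambda_h\sim e^r/\sqrt{2\pi r}$ and \eqref{eq:bell}.

\medskip
\noindent\emph{Upper bound.} Put $x:=r+\frac12\ln(2\pi r)$, which is at most $\ln n=r+\ln r$. Let $\Gamma$ be the graph on all small coalitions in which disjoint $A$ and $B$ are adjacent if the transfer rule applies to $\{A,B\}$. The small blocks of an outcome form an independent set.

Let $G$ be sparse, with densities $d_j$, and let
\[
J:=\{j\mid 1\le j\le L,\ x^j/j!\ge e^r/r^2\}.
\]
We claim that
\begin{equation}\label{eq:lym}
\sum_{j\in J}d_j\le1+1/r .
\end{equation}

Suppose not. Order the players at random, and let $Z$ be the number of $j\in J$ for which the first $j$ players form a member of $G$. Then $\mathbb E\binom Z2\ge\mathbb EZ-1>1/r$. So for some $i<j$ in $J$ the initial segments of lengths $i$ and $j$ both belong to $G$ with probability at least $\delta:=1/(rL^2)$.

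Choose a random set $U$ of $j-i$ players, and then, independently of each other, two random $i$-element subsets $A,B$ of $N\setminus U$. By the Cauchy--Schwarz inequality,
\[
\Pr[A,\ A\cup U,\ B,\ B\cup U\in G]\ge\delta^2 .
\]
The sets $A$ and $B$ intersect with probability $O(L^2/n)=o(\delta^2)$. So after conditioning on their being disjoint, the displayed probability is still at least $\delta^2/2$.

The collections $\{A\cup U,B\}$ and $\{A,B\cup U\}$ differ by a transfer of $U$. By decisiveness one of them is an edge of $\Gamma$. By symmetry, $A\cup U$ and $B$ are adjacent members of $G$ with probability at least $\delta^2/4$. But they form a uniformly random disjoint pair of sizes $j$ and $i$, so by \eqref{eq:sparse} this probability is at most $2\sqrt n\,r^2e^{-r}=o(\delta^2)$. This contradiction proves \eqref{eq:lym}.

By \eqref{eq:mu} and \eqref{eq:lym}, and since $\max_jx^j/j!\sim e^x/\sqrt{2\pi x}\sim e^r$,
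\[
\mu(G)\le\Bigl(1+\frac1r\Bigr)\max_j\frac{x^j}{j!}+\frac{Le^r}{r^2}=(1+o(1))e^r .
\]
Lemma \ref{lem:container} and \eqref{eq:bell} now bound the number of outcomes by $B_n(r/x)^ne^{o(n/r)}$. It remains to observe that $n\ln(x/r)=\frac n{2r}(\ln(2\pi r)+o(1))$.
\end{proof}

\section{Swaps}
\label{sec:sw}

Once swaps are allowed, two blocks of an outcome can be recovered from their union. This costs an exponential factor, and no more.

\begin{theorem}\label{thm:sw}
\[
3^{-n-o(n)}B_n\le\Msw(n)\le2^{-n+o(n)}B_n .
\]
The lower bound is achieved by TU-games with semi-linear relations, for the utilitarian and Nash orders.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $c_k$ be the number of outcomes with $2k$ or $2k+1$ blocks. In the latter case set aside the block of player $1$. Arrange the other blocks in any of the $(2k)!$ orders. Label the players of the blocks $2i-1$ and $2i$ by $i$, and those set aside by $0$.

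By decisiveness, at most one division of a set into two coalitions admits no improving swap. So the labelling determines the outcome, and $k$ further bits determine the order. Hence
\[
c_k\le\frac{2^k(k+1)^n}{(2k)!}=2^{k-n}\,\frac{(2k+2)^n}{(2k)!}.
\]
By Dobi\'nski's formula $B_n=e^{-1}\sum_jj^n/j!$, this is at most $e(n+2)^22^{k-n}B_n$. That suffices for $k\le n/\sqrt{\ln n}$. For larger $k$ we have $(2k)!\ge e^{n\sqrt{\ln n}}$, so
\[
c_k\le(2n)^ne^{-n\sqrt{\ln n}}\le2^{-n}B_n
\]
by \eqref{eq:bell}. Summing over $k$ gives the bound.

\medskip
\noindent\emph{Lower bound.} Put $s:=\lfloor\frac32\ln n\rfloor$. Fix a coalition $D$ with $1\le|D|\le s$ and $n-|D|=ms$ for an integer $m$. Select each $s$-element subset of $N\setminus D$ independently with probability $p:=2^{-s}m^{-1/2}$. Give the value $2$ to $D$ and the selected sets, and $1/n$ to all other coalitions.

Consider a partition into $D$ and $m$ further blocks of size $s$. Call it \emph{good} if these $m$ blocks are selected, and no union of two of them has a second division into two selected sets. In a good partition, merges, splits and swaps involving $D$ create only coalitions of value $1/n$. So do all other merges and splits. Any other swap, in particular any other transfer, creates at most one coalition of value $2$. So every move lowers both the sum and the product.

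For a fixed partition there are fewer than $m^24^s/2$ second divisions to exclude. Each set in such a division meets exactly the two blocks concerned. So all these sets differ from each other and from the blocks. By independence the partition is good with probability at least
\[
p^m(1-p^2)^{m^24^s/2}\ge p^me^{-m}.
\]
Hence for some selection there are at least $\frac{(ms)!}{(s!)^mm!}\,p^me^{-m}$ good partitions. Up to terms $o(n)$ we have
\begin{align*}
\ln(ms)!&=n\ln n-n, & m\ln s!&=n\ln\ln n+n\ln\tfrac32-n,\\
\ln m!&=\tfrac23n, & m\ln p&=-n\ln2-\tfrac13n .
\end{align*}
So the logarithm of this number is
\[
n(\ln n-\ln\ln n-1-\ln3)+o(n)=\ln B_n-n\ln3+o(n).
\]
Finally, apply Note \ref{note:generic}.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Coalitional TU-games}

By Note \ref{note:generic}, the upper bounds of Theorems \ref{thm:ms}, \ref{thm:tr} and \ref{thm:sw} hold for almost every TU-game with positive values, under each of the three orders. The lower bounds rest on finitely many strict inequalities, so each of them holds on a non-empty open set of games. In the language of \cite{AR}, Theorem \ref{thm:ms} estimates the largest number of $\mathbb D_{hp}$-stable partitions in a game without ties. Lemma \ref{lem:family} shows in addition that abstract decisive relations yield no more outcomes of merges and splits than utilitarian ones do.

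\subsection{Hedonic games}

For hedonic games, \cite{AW} compares collections by the Pareto order. This relation need not be decisive, and strictness of the individual preferences is no substitute for that assumption.

\begin{example}
Each player puts at the top of his ranking the coalitions of size at least two in which he has the smallest number, preferring larger ones. He puts at the bottom those in which he has the largest number, preferring smaller ones. The remaining coalitions, including his singleton, lie in between. Ties are broken arbitrarily.

Every split of a coalition harms the member with the smallest number, and every merge into it harms the member with the largest number. So all $B_n$ partitions are outcomes of the merge and split rules.
\end{example}

\section{Conclusions}
\label{sec:conc}

For decisive comparison relations we determined the order of $\ln(B_n/M)$, where $M$ is the largest number of outcomes, for three sets of rules. The orders are $n^\beta(\ln n)^{-\beta-1/2}$ for merges and splits, $n\ln\ln n/\ln n$ with transfers, and $n$ with swaps.

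We found the leading constant for transfers and, in the anonymous case, for merges and splits. We did not find it in the two remaining cases. For merges and splits, Theorem \ref{thm:break} shows that it cannot be obtained from coalition sizes alone. For swaps, the gap between the bases $2$ and $3$ remains open.

\end{document}
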